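\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\sP}{\mathsf P}
\newcommand{\sR}{\mathsf R}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\dLC}{\delta^{\mathrm{LC}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{When do repeated entries matter in matrix completion?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy matrix completion is studied in two models: trace regression, where an entry may be measured several times, and the Bernoulli model, where it may not. Carpentier, Klopp, L\"offler and Nickl found an inference problem in which the two differ. We determine when such problems exist. For a general noise family we give a necessary and sufficient condition under which every test and every Frobenius confidence ball based on $n$ trace regression measurements can be reproduced from $(1+o(1))n$ Bernoulli measurements, uniformly over all matrices. For Gaussian noise of known variance and for Poisson counts, on matrices of rank at most $k$, this property has a sharp threshold at the sampling rate $2^{-\log D/\log\log D}$, where $D=k\max(m_1,m_2)$. It can hold while the Le Cam deficiency tends to one. We also find the thresholds for unknown variance and for binary data. Finally, under mild conditions, repeated entries do not improve the Frobenius risk of estimation even in its leading constant.
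\end{abstract}

\section{Introduction}

Matrix completion is the problem of learning a matrix $M\in\mathbb R^{m_1\times m_2}$ from noisy measurements of a small part of its $N=m_1m_2$ entries. The literature describes the choice of these entries in two ways.

\smallskip
In the \emph{trace regression model} $\sT_n$, one draws $n$ positions independently and uniformly, and each draw produces a new measurement of the entry at that position (e.g.\ \cite{Klopp14,KLT,XY}).

\smallskip
In the \emph{Bernoulli model} $\sB_n$, each entry is independently measured once with probability $p=n/N$, and is missing otherwise (e.g.\ \cite{CFMY,Klopp15}).

\smallskip
Results for the two models are commonly compared side by side \cite{LW}. Without noise this is harmless, since a second measurement of an entry adds nothing \cite{Recht}. With noise it can be misleading. Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} proved that, for bounded errors of unknown variance, honest confidence sets that adapt to the rank exist in $\sT_n$ but not in $\sB_n$. For known variance they exist in both (see also \cite{CKL}), and the known rates of estimation agree. Each of these comparisons was made by solving one low rank problem twice. This leaves open whether the agreement reflects a general principle, and what the repeated entries can be used for.

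The classical way to compare two models is to simulate one from the other \cite{LeCam,Torgersen}; see \cite{AGHSV} for recent work on manufacturing extra observations. When $p\to0$, discarding the repeats turns trace regression data into Bernoulli data at negligible cost. In the other direction simulation can be impossible, even for rank one, known Gaussian noise and a fully observed matrix (Proposition~\ref{prop:lecam}). \emph{Our main finding is that tests and confidence sets can be carried over although the data cannot, and that an inequality about a single entry decides exactly when.}

Call the models \emph{interchangeable} if this transfer is possible with $(1+\eps)n$ Bernoulli measurements for every $\eps>0$ (Definition~\ref{def}). Theorem~\ref{thm:criterion} characterises interchangeability, with no assumption of low rank or any other structure. We then evaluate the criterion. For bounded entries, $p\to0$ and $L=\log N/\log\log N$, the outcome is as follows.
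\begin{center}
\begin{tabular}{ll}
\hline
Noise & Interchangeable on every parameter space\\
\hline
Laplace, known scale & always\\
Gaussian, known variance; Poisson & if $p\le2^{-(1+c)L}$, not if $p\ge2^{-(1-c)L}$ (any $c>0$)\\
Gaussian, unknown common variance & if and only if $n=o(L\sqrt N)$\\
Binary; bounded with unknown law & if and only if $n=o(\sqrt N)$\\
\hline
\end{tabular}
\end{center}
In the second case we find the threshold for every rank, and the number of Bernoulli measurements needed beyond it. In the third case we show that, at sparse sampling rates, a good estimate of the variance replaces the repeats in all testing and confidence ball problems. Estimation behaves differently: under mild conditions, which cover binary data and unknown Gaussian variance, Frobenius risks carry over with constant $1+o(1)$ whenever $p\to0$.

The closest methods come from information theory. Our first step is an approximate form of the tensorisation of the `less noisy' order of K\"orner and Marton \cite{KM}, in its $\chi^2$ version \cite{MP}. Polyanskiy and Wu \cite{PW} used that order to compare mutual informations in reconstruction problems. The order alone does not preserve power functions or coverage probabilities. To obtain those we combine it with a pigeonhole argument modelled on the pinning lemma \cite{Montanari,RT}, and with the little Grothendieck inequality. The result on estimation uses the `more capable' order of \cite{KM} and a derivative formula of the type found in \cite{MMRU}. Our lower bounds use moment matching as in \cite{CL,LNS,WY}.

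Section~\ref{sec:general} contains the general theory and Section~\ref{sec:est} treats estimation. Sections~\ref{sec:known} and~\ref{sec:unknown} give the thresholds, and Section~\ref{sec:concl} concludes. All proofs are in Sections~\ref{sec:proofs} and~\ref{sec:aux}.

\subsection{Notation \& assumptions}
We index the entries by $i\in[N]$, assume $n\le N$, and put $m=\min(m_1,m_2)$ and $d=m_1+m_2$.

\begin{Assumption}
Entry $i$ has an unknown state $x_i$ in a set $\cX$. Given the states and the sampled positions, all measurements are independent. Those of entry $i$ have a law $W_{x_i}$ on $\mathbb R$ with mean $M_i=\mu(x_i)$. The family $(W_x)_{x\in\cX}$ is known and dominated by a $\sigma$-finite measure.
\end{Assumption}

If the noise law is known we take $x_i=M_i$. Otherwise the state also contains the nuisance parameters. A parameter space is any set $\cA\subset\cX^N$. As in \cite{CKLN}, $\cA(a,k)$ is the set of matrices of rank at most $k$ with entries in $[-a,a]$. The index of $\sB_n$ need not be an integer, and $\sB_N$ measures every entry exactly once.

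Statistics may be randomised. Priors have finite support unless stated otherwise. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Total variation $\mathrm{TV}$ takes values in $[0,1]$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Limits are along any sequence with $n\to\infty$, on which the dimensions and the rank may vary. Constants $c,C>0$ may change from line to line.

\section{Comparison theory for the two models}\label{sec:general}

Let $\sE,\sF$ be experiments with parameter space $\cA$. Le Cam's deficiency $\dLC(\sE,\sF)$ is the smallest total variation error, uniform over $\cA$, with which the data of $\sF$ can be simulated from those of $\sE$. We use a weaker quantity.

\begin{Definition}[Euclidean deficiency]\label{def}
Let $\delta(\sE,\sF)$ be the infimum of the numbers $\delta$ with the following property. For every finite subset $S$ of the unit ball of a Euclidean space of any dimension, and every $S$-valued statistic $T$ in $\sF$, there is an $S$-valued statistic $\tilde T$ in $\sE$ such that
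\[
\sup_{x\in\cA}|\ee_x\tilde T-\ee_xT|\le\delta .
\]
When $p\to0$, we call the two models interchangeable on $\cA$ if $\delta(\sB_{(1+\eps)n},\sT_n)\to0$ for every $\eps>0$.
\end{Definition}

In other words, the law of any statistic can be reproduced in any prescribed maximum mean discrepancy \cite{Gretton} with kernel bounded by one. Taking for $S$ an orthonormal set shows that $\delta$ controls the deficiencies for finitely many decisions studied in \cite{Torgersen}. Clearly $\delta\le2\dLC$, and $\delta$ satisfies the triangle inequality. The definition mentions one direction only, because discarding repeats gives $\dLC(\sT_{\lceil(1+\eps)n\rceil},\sB_n)\to0$ whenever $p\to0$.

\begin{Proposition}\label{prop:use}
Let $\delta>\delta(\sE,\sF)$.
\begin{itemize}
\item[(i)] For every test $\Psi$ in $\sF$ there is a test $\tilde\Psi$ in $\sE$ with $\sup_{x\in\cA}|\ee_x\tilde\Psi-\ee_x\Psi|\le\delta$.
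\item[(ii)] Let $(\hat h,\hat r)$ be a statistic in $\sF$, where $\hat h$ lies in a bounded subset of a Euclidean space $\mathcal H$ and $\hat r$ takes $s$ positive values. For every $\eta\in(0,1)$ there is a statistic $(\tilde h,\tilde r)$ in $\sE$ such that, for all $x\in\cA$ and $h\in\mathcal H$,
\[
\pp_x\big(|\tilde h-h|\le(1+\eta)\tilde r\big)\ge\pp_x\big(|\hat h-h|\le\hat r\big)-\eta-C_\eta\sqrt s\,\delta ,
\]
and the laws of $\tilde r$ and $\hat r$ are within $C_\eta\sqrt s\,\delta$ in total variation. The constant depends on $\eta$ only.
\end{itemize}
\end{Proposition}

Part (ii) covers Frobenius balls for $M$ and confidence intervals for any bounded functional. If $\delta\to0$ and $s$ is fixed, we may let $\eta\to0$ slowly, so that coverage and radius are asymptotically unchanged.

It also covers the honest adaptive confidence sets $C_n$ of \cite[Definition 2.1]{CKLN}, for any bounded model, any sub-model and given Frobenius rates $r_0\le r$. Enclose $C_n$ in a ball centred at one of its points, whose radius is the least of $Kr_0$, $Kr$ and the diameter of the model that suffices. Then $s\le3$, and the transferred ball has the same asymptotic levels with $3K$ in place of $K$. \emph{So if the models are interchangeable, an honest adaptive confidence set in either one yields such a set in the other, with $(1+\eps)n$ measurements.}

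We now state the criterion. Let $X$ have a prior $\pi$ on $\cX$. Given $X$, let $Y_1,Y_2,\dots$ be independent with law $W_X$. For $f:\cX\to[-1,1]$ put
\[
G_j=G_j(\pi,f)=\Var\big(\ee[f(X)\mid Y_1,\dots,Y_j]\big).
\]
This is the part of the variance of $f(X)$ explained by $j$ measurements of one entry.

\begin{Theorem}\label{thm:criterion}
Suppose $p\to0$. The family $(W_x)$ may depend on $n$. The following are equivalent.
\begin{itemize}
\item[(a)] The models are interchangeable on $\cX^N$, and hence on every parameter space.
\item[(b)] For every $\eps>0$ and all tests $\Psi_n$ in $\sT_n$, there are tests $\tilde\Psi_n$ in $\sB_{(1+\eps)n}$ such that $\ee_x\tilde\Psi_n-\ee_x\Psi_n\to0$ uniformly on $\cX^N$.
\item[(c)] For every $\eps>0$,
\[
N\sup_{\pi,f}\Big\{\sum_{j\ge2}\frac{p^j}{j!}\,G_j(\pi,f)-\eps p\,G_1(\pi,f)\Big\}\to0 .
\]
\end{itemize}
\end{Theorem}

Sufficiency follows from a non-asymptotic bound, which can also exploit the smallness of $\cA$.

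\begin{Theorem}\label{thm:transfer}
Let $\lambda=(1+n^{-1/3})p$, $K\in\mathbb N$ and $q,\Delta_0,\Delta_1\ge0$, with $\lambda+Kq\le n'/N\le1$. Suppose that for all $\pi,f$
\begin{equation}\label{eq:single}
\sum_{j\ge2}\frac{\lambda^j}{j!}\,G_j\le qG_1+\Delta_0+\Delta_1\Var_\pi\mu(X).
\end{equation}
Let $\mathcal R$ be the minimax squared Frobenius risk on $\cA$ in the Bernoulli model with sampling probability $1-e^{-\lambda}$. Then, on $\cA$ and with $0\cdot\infty=0$,
\[
\delta(\sB_{n'},\sT_n)\le\sqrt{2\big(K^{-1}+N\Delta_0+3\Delta_1\mathcal R\big)}+2e^{-n^{1/3}/4}.
\]
\end{Theorem}

\section{Estimation}\label{sec:est}

It was observed in \cite{CKLN} that the two models seem to agree for estimation of low rank matrices. This is true for each estimator and each matrix separately, and it does not require condition (c).

\begin{Theorem}\label{thm:est}
Let $\cX$ be a subset of a Euclidean space of diameter at most $C_0$, and let $\mu(x)$ be the first coordinate of $x$. Suppose that $\int y^2\,dW_x\le C_0$ and $\mathrm{KL}(W_x,W_{x'})\le C_0|x-x'|^2$ for all $x,x'\in\cX$. Let $12p\le\eps\le1$. For any estimators $\hat M$ and $\hat x$ in $\sT_n$ there is an estimator $\tilde M$ in $\sB_{(1+\eps)n}$ such that, for all $x\in\cX^N$,
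\[
\ee_x\|\tilde M-M\|_F^2\le\ee_x\|\hat M-M\|_F^2+\frac{Cp}{\eps}\,\ee_x\sum_i|\hat x_i-x_i|^2+CNe^{-\eps^2n/100},
\]
where $C$ depends only on $C_0$.
\end{Theorem}

If $x=M$ we take $\hat x=\hat M$. Apart from the exponentially small term, the whole risk function is then multiplied by at most $1+Cp/\eps$. This includes binary data with success probabilities in $[c,1-c]$. It therefore also gives the comparison of minimax risks for ratings in $[0,1]$ with such means and otherwise arbitrary laws, since random rounding reduces these to binary data.

For Gaussian noise with unknown $\sigma$ in a compact subset of $(0,\infty)$, take $x_i=(M_i,\sigma)$. Clip $\hat M$ to the range of the entries, and compute its mean squared residual on $\eps n$ further measurements. This gives an estimator with $N\ee(\hat\sigma-\sigma)^2\le C\ee\|\hat M-M\|_F^2+C/(\eps p)$. So the same comparison holds with $(1+3\eps)n$ Bernoulli measurements and an additional term $C/\eps^2$. For fixed $\eps$ and $p\to0$, that term is negligible even against the risk $\sigma^2/p$ of estimating a constant matrix.

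\section{Known noise distribution}\label{sec:known}

We say that $\sF$ \emph{beats} $\sE$ on $\cA$ if there are hypotheses $H_0,H_1\subset\cA$ for which the minimax sum of the two error probabilities tends to $0$ in $\sF$ and to $1$ in $\sE$.

\subsection{A sharp threshold for Gaussian and Poisson noise}
Fix $a,\sigma>0$. Let either $W_x=N(x,\sigma^2)$ with $\cX=[-a,a]$, or $W_x=\mathrm{Poisson}(x)$ with $\cX=[0,a]$. For $1\le k\le m$ put
\[
\cA=\cA(a,k)\cap\cX^N,\qquad D=k\max(m_1,m_2),\qquad L=\frac{\log D}{\log\log D},\qquad\psi(\beta)=\inf_{j\in\mathbb N}\,(j\beta-\log j).
\]
For $k=m$ we have $\cA=\cX^N$ and $D=N$.

\begin{Theorem}\label{thm:known}
The following hold on $\cA$, for both families.
\begin{itemize}
\item[(i)] If $\liminf L^{-1}\log(1/p)>\log2$, the models are interchangeable.
\item[(ii)] Let $n=Ne^{-(\beta+o(1))L}$ and $n'=Ne^{-(\beta'+o(1))L}\le N$, with $\beta,\beta'\in[0,\infty)$. If $\beta'<\psi(\beta)$, then $\delta(\sB_{n'},\sT_n)\to0$. If $\beta'>\psi(\beta)$, then $\sT_n$ beats $\sB_{n'}$.
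\end{itemize}
\end{Theorem}

Part (i) covers all sample sizes $n\le N^{1-c}$, at every rank. Since $\psi(\beta)<\beta$ exactly when $\beta<\log2$, the constant $\log2$ is sharp. Beyond it, no constant multiple of $n$ Bernoulli measurements suffices. Moreover $\psi(\beta)<0$ exactly when $\beta<(\log3)/3$. For positive $\beta$ in that range, a vanishing fraction of the entries, drawn with replacement, beats one measurement of the entire matrix.

The next result shows that (i) cannot be proved by simulating the data.

\begin{Proposition}\label{prop:lecam}
In the Gaussian case, if $Dp^2\to\infty$, then $\dLC(\sB_N,\sT_n)\to1$ on $\cA$.
\end{Proposition}

For example, for square matrices of rank one and $n=m^{7/4}$, the Euclidean deficiency tends to zero and Le Cam's deficiency tends to one.

\subsection{Noise families without a threshold}

\begin{Proposition}\label{prop:always}
Let $(W_x)$ be fixed. Suppose that it is a Laplace location family with $\cX=[-a,a]$, or that $\cX$ is finite and the laws $W_x$ are linearly independent with finite pairwise $\chi^2$-divergences. Then the models are interchangeable on $\cX^N$ whenever $p\to0$.
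\end{Proposition}

\section{Unknown noise distribution}\label{sec:unknown}

In this section $p\to0$, $L=\log N/\log\log N$ and $R=n^2/N$. The expected number of repeated entries in $\sT_n$ is about $R/2$.

\subsection{Gaussian noise with unknown variance}
Let $\cA$ consist of all $(M,\sigma)$ with $\|M\|_\infty\le a$ and $\sigma\in[\sigma_-,\sigma_+]$, where $a>0$ and $0<\sigma_-<\sigma_+$ are fixed. Let $\mathsf N_r$ be the experiment of $r$ independent $N(0,\sigma^2)$ variables.

\begin{Theorem}\label{thm:unknown}
\begin{itemize}
\item[(i)] The models are interchangeable on $\cA$ if and only if $R/L^2\to0$. If $R/L^2\to\infty$, then $\sT_n$ beats $\sB_N$.
\item[(ii)] If $\liminf L^{-1}\log(1/p)>\log2$ and $r/R\to\infty$, then $\delta(\sB_{(1+\eps)n}\otimes\mathsf N_r,\sT_n)\to0$ for every $\eps>0$.
\end{itemize}
\end{Theorem}

Conversely, if $R\to\infty$, then $\sT_{\lceil(1+\eps)n\rceil}$ can simulate $\sB_n\otimes\mathsf N_r$ with $r$ of order $\eps^2R$: split the sample and take differences of repeats. Thus the explanation given in \cite{CKLN} for rank adaptation is complete for Gaussian noise. On any parameter space, the repeats are worth about $R$ measurements of pure noise.

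\subsection{Binary and bounded noise}
For other noise, knowing the variance need not close the gap. Let $\xi$ be uniform on $\{\pm1\}$, and let $\zeta$ take the values $-\sqrt2,0,\sqrt2$ with probabilities $1/4,1/2,1/4$. Both have variance one.

\begin{Proposition}\label{prop:binary}
Consider either binary data with $M_i\in[1/4,3/4]$, or entries in $\{0,\pm1,\pm\sqrt2\}$ with i.i.d.\ additive errors whose law is that of $\xi$ or that of $\zeta$. The models are interchangeable if and only if $R\to0$. If $R\to\infty$, then $\sT_n$ beats $\sB_N$.
\end{Proposition}

\section{Conclusions}\label{sec:concl}
Whether the two models can differ for testing and for Euclidean confidence balls is decided by the noise family and the sampling rate. They agree when whatever several measurements of an entry reveal is also visible, if only faintly, in a single measurement. Single measurements are about $1/p$ times as numerous as repeats, and this can make up for their weakness. For Frobenius estimation no such condition is needed.

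The transferred procedures come from a minimax theorem, and we make no claim that they are efficiently computable. Our results also do not cover confidence balls in the operator norm or the entrywise maximum norm. Proposition~\ref{prop:lecam} shows that some restriction on the decision problem is unavoidable.

\section{Proofs}\label{sec:proofs}

Let $\sP_\lambda$ be the experiment in which each entry is independently measured $j$ times with probability $w_j=e^{-\lambda}\lambda^j/j!$. Listed in random order, its data form a trace regression sample of $\mathrm{Poisson}(\lambda N)$ size. Poisson tail bounds give, for $0<\eta\le1$,
\begin{equation}\label{eq:poisson}
\dLC(\sP_{(1+\eta)p},\sT_n)\le e^{-\eta^2n/4},\qquad\dLC(\sT_n,\sP_{(1-\eta)p})\le e^{-\eta^2n/4}.
\end{equation}
We use the same symbol for an experiment and its data. A superscript $1$ means that only the first measurement of each entry is kept.

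Given $\pi$ and $f$, let $\nu=(f-\int f\,d\pi)\pi$. Writing $W_x$ also for the density, Bayes' formula gives
\begin{equation}\label{eq:G}
G_j=\int\frac{\big(\int W_x^{\otimes j}(y)\,\nu(dx)\big)^2}{\int W_x^{\otimes j}(y)\,\pi(dx)}\,dy ,
\end{equation}
where $dy$ is the dominating measure. The $j$ measurements may be replaced by a sufficient statistic.

\subsection{Proof of Proposition~\ref{prop:use}}
For (i) take $S=\{0,1\}$. For (ii), let $r_1,\dots,r_s$ be the values of $\hat r$, and round $\hat h$ to a finite set with error at most $\eta\min_br_b/2$. By Weierstrass' theorem there is a polynomial $P(z)=\sum_{l=0}^Jc_lz^l$ with $J\ge1$, depending only on $\eta$, such that
\begin{equation}\label{eq:weier}
\mathbf 1\{t\le1+\eta/2\}-\eta/2\le P(e^{-t^2})\le\mathbf 1\{t\le1+\eta\}+\eta/2,\qquad t\ge0 .
\end{equation}
Gaussian kernels are positive definite. So there are unit vectors $\phi_{b,l}(h)$ in a Hilbert space with $\langle\phi_{b,l}(h),\phi_{b,l}(h')\rangle=\exp(-l|h-h'|^2/r_b^2)$.

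Encode $(h',r_b)$ by the unit vector whose block $(b,l)$ is $(J+1)^{-1/2}\phi_{b,l}(h')$ for $0\le l\le J$, and whose other blocks vanish. This encoding is injective. Let $T$ encode the rounded statistic; its range is finite and spans a Euclidean space. Let $(\tilde h,\tilde r)$ be encoded by the statistic $\tilde T$ of Definition~\ref{def}.

The blocks with $l=0$ show that the laws of $\tilde r$ and $\hat r$ are within $\sqrt{s(J+1)}\,\delta$. For fixed $h$, the number $P(e^{-|h'-h|^2/r_b^2})$ is the inner product of the code of $(h',r_b)$ with the vector having blocks $\sqrt{J+1}\,c_l\phi_{b,l}(h)$ for all $b,l$. That vector has norm at most $C_\eta\sqrt s$. Taking expectations and using \eqref{eq:weier} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}
Put $\Delta=N\Delta_0+3\Delta_1\mathcal R$. By \eqref{eq:poisson} it suffices to show $\delta(\sB_{n'},\sP_\lambda)^2\le2(K^{-1}+\Delta)$. Fix $S$ and an $S$-valued statistic $T$ in $\sP_\lambda$. Fix also a prior on pairs $(x,u)$, where $x\in\cA$ and $u$ is a unit vector of the space containing $S$. The data depend on $x$ only.

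Note that $Kq\le1-\lambda\le w_0$. For $0\le t\le Kq$, let $\sR_t$ be defined like $\sP_\lambda$, with $w_0,w_1$ replaced by $w_0-t,w_1+t$. Then $\sP_\lambda$ can be simulated from $\sR_t$ by deleting some single measurements. Also $\sR_t^1$ is a Bernoulli model with probability $1-w_0+t\le n'/N$, so it can be simulated from $\sB_{n'}$.

\smallskip\noindent\textbf{Step I: Exchanging one entry at a time.}
For a function $F(x,u)$ with $|F|\le1$, let $V(\sE)=\ee(\ee[F\mid\sE])^2$. We claim that
\begin{equation}\label{eq:hybrid}
V(\sR_t)\le V(\sR^1_{t+q})+\Delta,\qquad0\le t\le(K-1)q .
\end{equation}
Change the sampling rule from that of $\sR_t$ to that of $\sR^1_{t+q}$ for entries $1,\dots,N$ in turn. At step $i$, condition on the data $Z_i$ of the other entries. Let $\pi$ be the conditional law of $x_i$, and let $f(x_i)=\ee[F\mid x_i,Z_i]$. Given $x_i$ and $Z_i$, the measurements of entry $i$ are independent of $F$. Hence $j$ of them raise the conditional second moment of the posterior mean of $F$ by $G_j(\pi,f)$. So step $i$ decreases $V$ by
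\[
\ee\Big[(w_1+t)G_1+\sum_{j\ge2}w_jG_j-(1-w_0+t+q)G_1\Big]\le\Delta_0+\Delta_1\ee\Var(M_i\mid Z_i),
\]
where we used \eqref{eq:single} and $w_1\le1-w_0$.

The data of $\sR_0^1$ outside entry $i$ can be simulated from $Z_i$, and $\sR^1_0$ misses entry $i$ with probability $e^{-\lambda}$. Therefore
\[
\sum_i\ee\Var(M_i\mid Z_i)\le e^\lambda\sum_i\ee\Var(M_i\mid\sR_0^1)\le3\mathcal R .
\]
Summing over $i$ proves \eqref{eq:hybrid}.

\smallskip\noindent\textbf{Step II: The repeats hardly move a posterior mean.}
Let $\mathcal T=(0,q,\dots,(K-1)q)$ and define the non-negative quadratic form
\[
Q(F)=\frac1K\sum_{t\in\mathcal T}\ee\big(\ee[F\mid\sR_t]-\ee[F\mid\sR_t^1]\big)^2 .
\]
Since $\sR_t^1$ is a function of $\sR_t$, the summand equals $V(\sR_t)-V(\sR_t^1)$. By \eqref{eq:hybrid} it is at most $V(\sR^1_{t+q})-V(\sR^1_t)+\Delta$. The sum telescopes and $0\le V\le1$. Hence $Q(F)\le K^{-1}+\Delta$ whenever $|F|\le1$.

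\smallskip\noindent\textbf{Step III: From scalars to vectors.}
This is the little Grothendieck inequality. Let $g$ be a standard Gaussian vector and $F_g(x,u)=\operatorname{sign}\langle g,u\rangle$. The coordinates of $u$ satisfy $\kappa u_b=\ee_g[g_bF_g]$, where $\kappa=\ee|g_1|>2^{-1/2}$. Write $Q(F)=|\Gamma F|^2$ with $\Gamma$ linear. Bessel's inequality for the orthonormal variables $g_b$ gives
\[
\kappa^2\sum_bQ(u_b)=\sum_b\big|\ee_g[g_b\,\Gamma F_g]\big|^2\le\ee_gQ(F_g)\le K^{-1}+\Delta .
\]
So, with $\delta_*^2=2(K^{-1}+\Delta)$, some $t\in\mathcal T$ satisfies
\begin{equation}\label{eq:stable}
\ee\big|\ee[u\mid\sR_t]-\ee[u\mid\sR_t^1]\big|^2\le\delta_*^2 .
\end{equation}

\smallskip\noindent\textbf{Step IV: Removing the prior.}
The function $\Phi(z)=\max_{s\in S}\langle z,s\rangle$ is $1$-Lipschitz. The largest value of $\ee\langle u,T'\rangle$ over $S$-valued statistics $T'$ in $\sE$ is $\ee\Phi(\ee[u\mid\sE])$. Thus, by \eqref{eq:stable},
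\[
\ee\langle u,T\rangle\le\ee\Phi(\ee[u\mid\sR_t])\le\ee\Phi(\ee[u\mid\sR^1_t])+\delta_*\le\ee\Phi(\ee[u\mid\sB_{n'}])+\delta_* .
\]
This holds for every prior. Apply Lemma~\ref{lem:minimax}, with the probability vectors on $S$ as actions and the linear extension of $-\langle u,s\rangle$ as loss. We obtain one $S$-valued statistic $\tilde T$ in $\sB_{n'}$ such that $\langle u,\ee_xT-\ee_x\tilde T\rangle\le\delta_*$ for all $x\in\cA$ and all unit vectors $u$. \qed

\subsection{Proof of Theorem~\ref{thm:criterion}}
Let $\lambda=(1\pm n^{-1/3})p$. Uniformly in $j\le\log n$, the weights $p^j/j!$, $\lambda^j/j!$ and $w_j$ agree up to a factor $1+o(1)$. Their sums over $j>\log n$ are at most $2p\sum_{j>\log n}1/j!=o(1/N)$. Since $G_j\le1$, we may pass between these weights at the cost of a factor $1+o(1)$ and a term $o(1/N)$.

\smallskip\noindent\textbf{(c) implies (a).}
Fix $\eps$ and $K$, and put $q=\eps p/(2K)$. By (c), applied with $\eps/(4K)$, inequality \eqref{eq:single} holds with $\Delta_1=0$ and $\Delta_0=o(1/N)$. Theorem~\ref{thm:transfer} gives $\limsup\delta(\sB_{(1+\eps)n},\sT_n)\le\sqrt{2/K}$, and $K$ is arbitrary.

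\smallskip\noindent\textbf{(a) implies (b).}
This is Proposition~\ref{prop:use}(i).

\smallskip\noindent\textbf{(b) implies (c).}
Suppose (c) fails for some $\eps$, and take $\lambda=(1-n^{-1/3})p$. Along a subsequence there are $\pi,f$ and a constant $c>0$ with
\[
\gamma:=\sum_{j\ge1}w_jG_j\ge(1+\eps/2)pG_1+c/N .
\]
As $\gamma\le\lambda\to0$, the integer $s=\lfloor c/\gamma\rfloor$ satisfies $s\le N$ and $s\gamma\to c$.

Let $\pp_0$ and $\pp_1$ be the mixtures in which the first $s$ states are independent with laws $\pi$ and $\pi+\nu/2$ respectively, and the other states are fixed. Let $\mathcal L$ and $\mathcal L'$ be their likelihood ratios in $\sP_\lambda$ and in $\sB_{(1+\eps/4)n}$. Under $\pp_0$, $\mathcal L$ is a product of $s$ independent factors $1+Z/2$, where $Z$ is the centred posterior mean of $f$. We have $|Z|\le2$, $\ee_0Z=0$ and $\ee_0Z^2=\gamma$. The same holds for $\mathcal L'$ with $\ee_0Z^2=(1+\eps/4)pG_1\le\rho\gamma$, where $\rho=(1+\eps/4)/(1+\eps/2)<1$. Hence
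\[
\ee_0\mathcal L^2\to e^{c/4},\qquad\ee_0\mathcal L^3\le(1+\gamma)^s\le e^c,\qquad\ee_0\mathcal L'^2\le e^{\rho c/4}.
\]

Apply (b) to a nearly worst sequence of tests and use \eqref{eq:poisson}. This shows that all tests in $\sP_\lambda$ can be matched in $\sB_{(1+\eps/4)n}$ with a common error $\delta_n\to0$. Since $\ee_0(\mathcal L-t)_+=\sup_\Psi(\ee_1\Psi-t\,\ee_0\Psi)$, we get
\[
\ee_0(\mathcal L-t)_+\le\ee_0(\mathcal L'-t)_++(1+t)\delta_n,\qquad t\ge0 .
\]
For $z\ge0$ we have $2\int_0^\infty(z-t)_+dt=z^2$ and $2\int_K^\infty(z-t)_+dt\le z^3/K$. Integrating over $[0,K]$ and letting $n\to\infty$ gives $e^{c/4}\le e^{\rho c/4}+e^c/K$. This is false for large $K$. \qed

\subsection{Proof of Theorem~\ref{thm:est}}
Put $\eta=\eps/5$, $\lambda=(1+\eta)p$, $\lambda_1=(1+\eta)\lambda$ and $\lambda_2=(1+2\eta)\lambda$. Then $2\lambda\le\eta$ and $\lambda_2\le(1+\eps)p\le1/6$.

Fix a prior on $\cX^N$. Let $Y_i$ be a new measurement of entry $i$, and let $Z_{i,t}$ be the data of $\sP_t$ outside entry $i$. With $I$ denoting mutual information, define
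\begin{gather*}
J(t)=I(x;\sP_t),\qquad\iota(t)=\sum_iI(x_i;Y_i\mid Z_{i,t}),\\
u(t)=\sum_i\ee\Var(M_i\mid Z_{i,t}),\qquad v(t)=\sum_i\ee\big|x_i-\ee[x_i\mid Z_{i,t}]\big|^2 .
\end{gather*}
Define $J^1,\iota^1,u^1$ in the same way from $\sP^1_t$. The variable $Y_i$ is independent of all other data given $x_i$. Hence $\iota,\iota^1$ are non-increasing, and so are $u,u^1$.

\smallskip\noindent\textbf{Step I: Information and squared error.}
By convexity of $\mathrm{KL}$, the information $I(x_i;Y_i\mid Z_{i,t})$ is at most the mean of $\mathrm{KL}(W_{x_i},W_{x_i'})$ over two independent posterior draws. Hence
\begin{equation}\label{eq:iv}
\iota\le2C_0v .
\end{equation}
By the chain rule, $\iota^1(t)-\iota(t)=\sum_iI(Y_i;Z_{i,t}\mid Z^1_{i,t})$. The $i$th term is the expected $\mathrm{KL}$ divergence between the laws of $Y_i$ given $Z_{i,t}$ and given $Z^1_{i,t}$. Their means are the corresponding posterior means of $M_i$. If $P,P'$ have second moments at most $C_0$, Cauchy--Schwarz gives $(\int y\,d(P-P'))^2\le4C_0H^2(P,P')\le4C_0\mathrm{KL}(P,P')$. Therefore
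\begin{equation}\label{eq:ui}
u^1-u\le4C_0(\iota^1-\iota).
\end{equation}

\smallskip\noindent\textbf{Step II: Comparing the two information curves.}
The information about $x$ is multilinear, with bounded coefficients, in the laws of the numbers of measurements of the entries. Differentiating gives $(J^1)'(t)=e^{-t}\iota^1(t)$ and $J'(t)=\sum_iI(x_i;Y_i\mid\sP_t)\le\iota(t)$.

Given any other data, $j$ measurements of an entry carry at most $j$ times the information of one. Moreover $t\le1-e^{-t-t^2}$ for $t\le1/2$. Exchanging one entry at a time thus gives $J^1(t)\le J(t)\le J^1(t+t^2)$. For $s<t\le1/2$ we conclude that
\begin{equation}\label{eq:area}
\int_{s+s^2}^te^{-z}\iota^1(z)\,dz=J^1(t)-J^1(s+s^2)\le J(t)-J(s)\le\int_s^t\iota(z)\,dz .
\end{equation}
Take $(s,t)=(\lambda,\lambda_1)$. Since $\lambda^2\le\eta\lambda/2$, monotonicity gives $\iota^1(\lambda_1)\le4\iota(\lambda)$. Next take $(s,t)=(\lambda_1,\lambda_2)$ and use $1-e^{-z}\le\lambda_2$. This gives
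\[
\int_{\lambda_1}^{\lambda_2}(\iota^1-\iota)\le\big(\lambda_1^2+\lambda_2(\lambda_2-\lambda_1)\big)\iota^1(\lambda_1)\le4\lambda_2^2\,\iota(\lambda).
\]
Together with \eqref{eq:iv}, \eqref{eq:ui} and monotonicity, we obtain
\begin{equation}\label{eq:key}
\eta\lambda\big(u^1(\lambda_2)-u(\lambda)\big)\le32C_0^2\lambda_2^2\,v(\lambda).
\end{equation}

\smallskip\noindent\textbf{Step III: Conclusion.}
Let $b_M\le b_x$ be the Bayes risks for $M$ and for $x$ in $\sP_\lambda$. An entry is unobserved with probability $e^{-\lambda}$, so $u(\lambda)\le e^\lambda b_M$ and $v(\lambda)\le e^\lambda b_x$. The Bayes risk for $M$ in $\sB_{(1+\eps)n}$ is at most $u^1(\lambda_2)$. By \eqref{eq:key} it is at most $b_M+C(p/\eps)b_x$.

Project $\hat M$ and $\hat x$ on the closed convex hulls of the possible values of $M$ and $x$. By \eqref{eq:poisson}, $b_M$ and $b_x$ exceed the average risks of these estimators by at most $CNe^{-\eps^2n/100}$. So the Bayes risk is at most the prior mean of the claimed bound, for every prior. Lemma~\ref{lem:minimax} completes the proof. \qed

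\subsection{Proof of Theorem~\ref{thm:known}}
By scaling we take $\sigma=1$. Note that $D\ge\sqrt n\to\infty$. For later use, Steps I and II are uniform over $a\le\log\log D$ in the Gaussian case.

\smallskip\noindent\textbf{Step I: A crude bound on $\mathcal R$.}
Let $\lambda=(1+n^{-1/3})p\le1$ and $p_0=1-e^{-\lambda}\ge\lambda/2$. Let $Y$ be the matrix of Bernoulli data at rate $p_0$, with zeros for missing entries, and put $\Xi=Y/p_0-M$. The best rank $k$ approximation $\hat M$ of $Y/p_0$ satisfies $\|\hat M-M\|\le2\|\Xi\|$. Hence $\|\hat M-M\|_F^2\le8k\|\Xi\|^2$.

For a matrix with independent centred entries, the main theorem of \cite{Tropp} gives
\[
\ee\|\Xi\|^2\le C\big(v\log d+\log^2d\;\ee\max_i\Xi_i^2\big),
\]
where $v$ is the largest row or column sum of the variances. Here $\ee\Xi_i^4\le C(1+a)^4/p_0^4$. So both $v$ and $\ee\max_i\Xi_i^2\le(\sum_i\ee\Xi_i^4)^{1/2}$ are at most $Cd(1+a)^2/p_0^2$. As $kd\le2D$, we obtain $\mathcal R\le D^{1+o(1)}/\lambda^2$.

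\smallskip\noindent\textbf{Step II: Upper bounds.}
Under either of our two hypotheses, $\lambda e^{\eta L}\le1$ for small fixed $\eta>0$ and large $n$. By Lemma~\ref{lem:upper}, \eqref{eq:single} then holds with
\[
q=\max_{j\ge2}\,(\lambda e^{\eta L})^jj^{(1+\eta)L},\qquad\Delta_0=0,\qquad\Delta_1=\lambda^2e^{2\eta L}D^{-1-\eta/2}.
\]
Since $e^L=D^{o(1)}$, Step I gives $\Delta_1\mathcal R\to0$. It remains to show that we can take $K\to\infty$ in Theorem~\ref{thm:transfer}.

In (i), choose $\eta$ so small that $\lambda e^{2\eta L}2^{(1+\eta)L}\to0$. Since $j\le2^{j-1}$, this quantity eventually bounds $q/\lambda$. So $K=\lfloor\eps p/(2q)\rfloor\to\infty$ is admissible.

In (ii), $0\le\beta'<\psi(\beta)$ forces $\beta>0$, and for large $n$
\[
\max(\lambda,q)\le\exp\Big(-L(1+\eta)\,\psi\Big(\frac{\beta-2\eta}{1+\eta}\Big)\Big).
\]
The function $\psi$ is finite and concave on $(0,\infty)$, hence continuous. For small $\eta$ the bound is therefore $o(n'/N)$, and again $K\to\infty$ is admissible.

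\smallskip\noindent\textbf{Step III: Lower bound.}
Let $\beta'>\psi(\beta)$. Choose $j$ and $\eta\in(0,1)$ with $\beta'>j\beta-(1-\eta)\log j$. Take $\pi,f$ from Lemma~\ref{lem:lower}, and put $\pi_\pm=(1\pm f)\pi$. For $|z|\le1$ we have $z^2\le(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$. By \eqref{eq:G}, the squared Hellinger distance between the laws of $l$ measurements of one entry under $\pi_+$ and $\pi_-$ lies in $[G_l,2G_l]$.

Take $\lambda=(1-n^{-1/3})p$. The squared Hellinger distance per entry is at least $\gamma=w_jG_j$ in $\sP_\lambda$, and at most $\gamma'=2G_1n'/N$ in $\sB_{n'}$. Lemma~\ref{lem:lower} gives $\gamma/\gamma'\to\infty$, $D\gamma\to\infty$ and $\gamma'\to0$. So $s=\min(D,\lceil(\gamma\gamma')^{-1/2}\rceil)$ satisfies $s\gamma\to\infty$ and $s\gamma'\to0$.

Choose $s$ positions within $k$ rows or $k$ columns. Fill them independently from $\pi_+$, or from $\pi_-$, and set all other entries to zero. Both priors are supported on $\cA$. The total variation distance between the two mixtures tends to $0$ in $\sB_{n'}$. It tends to $1$ in $\sP_\lambda$, and by \eqref{eq:poisson} also in $\sT_n$.

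Take a test in $\sT_n$ whose two average errors are at most $\alpha_n$, where $0<\alpha_n\to0$. Restrict the support of each prior to the matrices at which the error is at most $\sqrt{\alpha_n}$. By Markov's inequality this removes mass at most $\sqrt{\alpha_n}$. The two remaining sets are the required hypotheses. \qed

\subsection{Proof of Proposition~\ref{prop:lecam}}
Take $\sigma=1$. Fill the $D$ positions of $k$ rows or columns independently and uniformly from $\{-a,0,a\}$, and set the others to zero. Under the posterior these entries are independent. After $j$ measurements with sum $y$, an entry is zero with posterior probability $(1+2e^{-ja^2/2}\cosh(ay))^{-1}$. For $j=1$ this is at most $b_1=(1+2e^{-a^2/2})^{-1}$. For $j=2$ and $|y|\le c$, with $c$ small, it is at least some $b_2>b_1$.

Let $s=\lfloor p\sqrt D\rfloor\to\infty$. The task is to name $s$ of the $D$ positions, of which a fraction at least $(b_1+b_2)/2$ hold zeros. By Hoeffding's inequality applied to the posterior, every rule in $\sB_N$ succeeds with probability $o(1)$. In $\sP_{p/2}$, the number of positions with $j=2$ and $|y|\le c$ is binomial with mean of order $Dp^2\gg s$. Naming $s$ of them succeeds with probability $1-o(1)$. By \eqref{eq:poisson} the same is possible in $\sT_n$. Hence every simulation of $\sT_n$ from $\sB_N$ has error $1-o(1)$. \qed

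\subsection{Proof of Proposition~\ref{prop:always}}
It suffices to prove $G_j\le C^jG_1$, since the supremum in (c) is then zero for small $p$.

For Laplace noise we may take the density to be $g(y)=e^{-|y|}/2$. The function $U=\nu*g$ satisfies $U-U''=\nu$ as a distribution, and $G_1\ge\|U\|_2^2$ by \eqref{eq:G}. Let $\chi$ be smooth, equal to one on $[-a,a]$ and zero outside $[-a-1,a+1]$. For $y\in\mathbb R^j$ put $\phi_y(x)=\chi(x)\prod_le^{|y_l|-|y_l-x|}$. Then
\[
G_j\le e^{ja}\,\ee\Big(\int\phi_Y\,d\nu\Big)^2,
\]
where the $Y_l$ are independent with density $g$. The distribution $\phi_y-\phi_y''$ is a function bounded by $C^j$ and supported in $[-a-1,a+1]$, plus point masses of size at most $C^j$ at the $y_l$. Integration by parts gives $|\int\phi_y\,d\nu|\le C^j(\|U\|_2+\sum_l|U(y_l)|)$. Since $\ee U(Y_l)^2\le\|U\|_2^2$, the claim follows.

If $\cX$ is finite, keep only the heaviest atom of $\pi$ in the denominator of \eqref{eq:G}. This gives $G_j\le C^j\|\nu\|_1^2$. Cauchy--Schwarz and linear independence give $G_1\ge\|\int W_x\,d\nu\|_1^2\ge c\|\nu\|_1^2$. \qed

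\subsection{Proof of Theorem~\ref{thm:unknown}}

\noindent\textbf{Step I: A good estimate of the variance suffices.}
Assume $\liminf L^{-1}\log(1/p)>\log2$. Let $\eta=\eta_n>0$ satisfy $\eta=O(1/L)$ and $R\eta^2\to0$. Suppose $\hat v$ is independent of $\sB_{(1+\eps)n}$, and that $|\hat v-\sigma^2|\le\eta$ with probability tending to one, uniformly on $\cA$. We claim that the pair $(\sB_{(1+\eps)n},\hat v)$ has Euclidean deficiency $o(1)$ relative to $\sT_n$.

By shifting and rounding $\hat v$, we obtain $v$ in a finite subset of $[\sigma_-^2/2,\sigma_+^2]$ such that $0\le\sigma^2-v\le3\eta$ with probability tending to one. Put $a'=a+\sqrt{12\eta\log N}=O(\sqrt{\log\log N})$. Let $T$ be an $S$-valued statistic in $\sT_n$. For each possible $v$, apply Theorem~\ref{thm:known}(i) with $k=m$, variance $v$ and bound $a'$, using the uniformity noted in its proof. This gives a statistic $\tilde T_v$ in $\sB_{(1+\eps)n}$ with
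\begin{equation}\label{eq:knownv}
\sup_{\|M'\|_\infty\le a'}\big|\ee_{M',\sqrt v}\,\tilde T_v-\ee_{M',\sqrt v}\,T\big|=o(1),
\end{equation}
uniformly in $v$ and $T$. We use $\tilde T_v$ at the observed value of $v$.

Condition on $v$, with $\tau^2:=\sigma^2-v\in[0,3\eta]$. We move the excess variance into the signal. Let $M'=M+\tau Z$, where $Z$ has independent standard normal entries. Then $\|M'\|_\infty\le a'$ with probability at least $1-2/N$. In the Bernoulli model, the mixture of $\pp_{M',\sqrt v}$ over $Z$ is exactly $\pp_{M,\sigma}$.

In $\sT_n$, an entry measured $j$ times has covariance matrix $vI+\tau^2\mathbf 1\mathbf 1^T$ under the mixture, and $\sigma^2I$ under $\pp_{M,\sigma}$. With $\rho=\tau^2/\sigma^2\le1/2$, the $\mathrm{KL}$ divergence between these two normal laws is
\[
-\tfrac12\log(1+(j-1)\rho)-\tfrac{j-1}2\log(1-\rho)\le\binom j2\rho^2 .
\]
The sum of $\binom j2$ over the entries has mean at most $R/2$. So the total divergence is $O(R\eta^2)=o(1)$. Averaging \eqref{eq:knownv} over $Z$ and using Pinsker's inequality proves the claim.

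\smallskip\noindent\textbf{Step II: The case $R=o(L^2)$.}
If $R\to0$, condition (c) holds trivially. By passing to subsequences we may thus assume $R\ge c$.

Fix a block of $\lceil N^{3/4}\rceil$ entries. Randomly split the observed entries of $\sB_{(1+2\eps)n}$ into samples of rates $(1+\eps)p$ and $\eps p$, and keep the second only inside the block. This pair is within total variation $O(N^{3/4}p^2)=o(1)$ of an independent pair. With probability tending to one the second sample contains measurements $Y_1,\dots,Y_s$ of $s=\lfloor N^{1/5}\rfloor$ distinct entries. We condition on their positions and call their means $M_1,\dots,M_s$. By Step I it suffices to estimate $\sigma^2$ from them within $O(1/L)$.

We use a moment estimator in the spirit of \cite{Lindsay,WY}. Let $\ell=2\lfloor L/40\rfloor$, let $Z$ be standard normal, and put
\[
\hat P(v)=\frac1s\sum_{i\le s}\ee_Z\big(Y_i+\sqrt{-v}\,Z\big)^\ell,\qquad P(v)=\ee\hat P(v),\qquad0\le v\le\sigma_+^2 .
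\]
This is a real linear combination of the first $\ell$ empirical moments and a constant. Each coefficient is bounded by $(C\ell)^{\ell/2}$, and each moment has standard deviation at most $(C\ell)^{\ell/2}/\sqrt s$. Hence
\[
\ee\sup_v|\hat P(v)-P(v)|\le\ell(C\ell)^\ell/\sqrt s=N^{-1/20+o(1)}=o(a^\ell).
\]
For $v\le\sigma^2$ we have $P(v)=s^{-1}\sum_i\ee(M_i+\sqrt{\sigma^2-v}\,Z)^\ell$. So $P(\sigma^2)\le a^\ell$, and $P(v)\ge((\sigma^2-v)\ell/e)^{\ell/2}$ because $\ee Z^\ell\ge(\ell/e)^{\ell/2}$.

Let $\hat v$ be the least $v$ with $\hat P(v)\le2a^\ell$, or $\sigma_+^2$ if there is none. With probability tending to one, $\hat v\le\sigma^2$ and $P(\hat v)\le3a^\ell$. Then $0\le\sigma^2-\hat v\le3ea^2/\ell$, as required.

\smallskip\noindent\textbf{Step III: Proof of (ii).}
By Step II and passing to subsequences, we may assume $R\ge cL^2$. Apply Step I to the mean of the squares in $\mathsf N_r$, with $\eta=(rR)^{-1/4}$.

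\smallskip\noindent\textbf{Step IV: The lower bound in (i).}
Suppose $R\ge cL^2$ along a subsequence. Let $\ell=\lceil2L\rceil$, $\tau=a/(2\sqrt\ell)$ and $\sigma_1^2=\sigma_+^2-\tau^2$. The $\ell$-point Gauss quadrature $\pi$ of $N(0,\tau^2)$ is a probability measure with the same first $2\ell-1$ moments. It is supported in $[-a,a]$, since the zeros of the $\ell$th Hermite polynomial lie in $[-2\sqrt\ell,2\sqrt\ell]$.

Compare $M=0$, $\sigma=\sigma_+$ with independent entries $M_i\sim\pi$ and $\sigma=\sigma_1$. Let $\mathfrak m_l$ be the moments of $\pi-N(0,\tau^2)$. They vanish for $l<2\ell$, and $\mathfrak m_l^2\le2a^{2l}+2\tau^{2l}l!$. By Cauchy--Schwarz and the Hermite expansion \eqref{eq:hermite} below,
\[
\big\|\pi*N(0,\sigma_1^2)-N(0,\sigma_+^2)\big\|_1^2\le\sum_{l\ge2\ell}\frac{\mathfrak m_l^2}{\sigma_1^{2l}\,l!}\le N^{-4+o(1)}.
\]
So the two mixtures are at total variation distance $o(1)$ in $\sB_N$.

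In $\sP_{p/2}$, with probability tending to one, at least $R/10$ entries are measured exactly twice. Their differences are independent $N(0,2\sigma^2)$, whatever $M$ is. The two variances differ by $\tau^2\asymp1/L$. By the central limit theorem and \eqref{eq:poisson}, the sum of squared differences yields a test in $\sT_n$ whose sum of errors stays bounded away from one. It tends to zero if $R/L^2\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:binary}}
If $R\to0$, condition (c) holds. For binary data, compare the constant matrix $1/2$ with independent entries uniform on $\{1/4,3/4\}$. In the other case, compare independent entries distributed as $\xi$ and errors as $\zeta$ with the reverse assignment. In both cases the two mixtures coincide in $\sB_N$.

Two measurements of one entry are equal with probability $1/2$ or $5/8$ in the first case, and $3/8$ or $1/2$ in the second. This holds for every matrix in the respective supports. The number of entries measured twice in $\sP_{p/2}$ is binomial with mean of order $R$. By \eqref{eq:poisson}, this gives tests in $\sT_n$ whose sum of errors is bounded away from one if $R\ge c$, and tends to zero if $R\to\infty$. \qed

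\section{Auxiliary results}\label{sec:aux}

\subsection{A minimax lemma}
The following fact is standard in decision theory \cite{Torgersen}.

\begin{Lemma}\label{lem:minimax}
Let $(\pp_\theta)_{\theta\in\Theta}$ be dominated, let the actions form a compact convex subset of a Euclidean space, and let the loss be convex and continuous in the action. Let $r:\Theta\to\mathbb R$. If, for every finitely supported prior, the Bayes risk is at most the prior mean of $r$, then some rule has risk at most $r(\theta)$ for all $\theta$.
\end{Lemma}
\begin{proof}
Let $\pp_*$ be a dominating probability measure. The rules form a convex, weakly compact subset of vector-valued $L^2(\pp_*)$. The risk at $\theta$ is convex and, by bounded convergence, norm continuous. It is therefore weakly lower semicontinuous. The prior mean of the risk minus $r$ is also affine in the prior. By Fan's minimax theorem \cite{Fan}, its minimum over rules and its supremum over priors can be exchanged, and the minimum is attained.
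\end{proof}

\subsection{An upper bound for one entry}
In the next two lemmas $(W_x)$ is one of the families of Theorem~\ref{thm:known}, with $\sigma=1$. We let $D\to\infty$ and $L=\log D/\log\log D$, so that $L^L=D^{1+o(1)}$ and $C^L=D^{o(1)}$.

\begin{Lemma}\label{lem:upper}
Fix $\eta\in(0,1)$. For large $D$, all $j\ge2$ and all $\pi,f$, with $V=\Var_\pi X$,
\[
G_j\le e^{j\eta L}\big(j^{(1+\eta)L}G_1+D^{-1-\eta/2}V\big).
\]
In the Gaussian case this holds uniformly over $a\le\log\log D$.
\end{Lemma}
\begin{proof}
We may assume $V>0$. We find numbers $g_l\ge0$ such that
\begin{equation}\label{eq:three}
G_j\le e^{j\,o(L)}\sum_{l\ge0}\big(j(1+L^{-1/2})\big)^lg_l,\qquad\sum_{l\ge0}g_l\le e^{o(L)}G_1+D^{-2}V,\qquad g_l\le\frac{Vb^l}{l!}\quad(l\ge2).
\end{equation}
Here $b\ge1$ satisfies $\log b=o(\log L)$. Neither $b$ nor the $o(\cdot)$ terms depend on $j,\pi,f$.

\smallskip\noindent\textbf{Step 1: Gaussian noise.}
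Translate $\pi$ to have mean zero, so that it is supported in $[-2a,2a]$. Let $\gamma=N(0,1)$ and $\mathfrak m_l=\int x^l\,d\nu$. Let $A_j(y)$ and $\bar A_j(y)$ be the integrals of $e^{\sqrt jxy-jx^2/2}$ against $\nu$ and $\pi$. By sufficiency $G_j=\int A_j^2/\bar A_j\,d\gamma$. The generating function of the Hermite polynomials gives
\begin{equation}\label{eq:hermite}
\int A_j^2\,d\gamma=\sum_lj^l\,\mathfrak m_l^2/l! .
\end{equation}
Put $g_l=\mathfrak m_l^2/l!$. Jensen's inequality gives $\bar A_j\ge e^{-jV/2}\ge e^{-ja^2/2}$, which proves the first bound in \eqref{eq:three}. The third follows from $\mathfrak m_l^2\le\int x^{2l}d\pi\le(2a)^{2l-2}V$, with $b=\max(1,4a^2)$.

For the second, note that $\bar A_1(y)\le e^{2a|y|}$. Also $A_1(y)$ is the covariance of $f(X)$ and $e^{Xy-X^2/2}$, so $A_1(y)^2\le V(|y|+2a)^2e^{4a|y|}$. Split $\int A_1^2\,d\gamma$ at $|y|=3\sqrt{\log D}$. The inner part is at most $e^{6a\sqrt{\log D}}G_1=e^{o(L)}G_1$. The outer part is at most $D^{-2}V$ for large $D$.

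\smallskip\noindent\textbf{Step 2: Poisson counts.}
Let $A_j(y)$ and $\bar A_j(y)$ be the integrals of $e^{-jx}(jx)^y/y!$ against $\nu$ and $\pi$. Then $G_j=\sum_yA_j(y)^2/\bar A_j(y)$. Put $g_l=A_1(l)^2/\bar A_1(l)$, so that $\sum_lg_l=G_1$. Expanding $e^{-(j-1)x}$ gives the Good--Toulmin identity \cite{GT}
\[
A_j(y)=\sum_{l\ge y}\binom lyj^y(1-j)^{l-y}A_1(l).
\]
With $z=\sqrt L$, Cauchy--Schwarz gives
\[
A_j(y)^2\le\Big[\sum_{l\ge y}\binom lyj^y\big(z(j-1)\big)^{l-y}\bar A_1(l)\Big]\Big[\sum_{l\ge y}\binom lyj^y\Big(\frac{j-1}z\Big)^{l-y}g_l\Big].
\]
The first bracket equals $\int e^{z(j-1)x-x}(jx)^y/y!\,d\pi$, which is at most $e^{(z+1)ja}\bar A_j(y)$. Dividing by $\bar A_j(y)$ and summing over $y$ proves the first bound in \eqref{eq:three}.

For the third, fix $l\ge2$, write $\omega(x)=e^{-x}x^l/l!$ and let $\bar x>0$ be the mean of $\pi$. Taylor's formula and $|\nu|\le2\pi$ give
\[
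|A_1(l)|\le|\omega'(\bar x)|\sqrt V+V\sup_{[0,a]}|\omega''| .
\]
We have $|\omega'(\bar x)|\le(l+a)\bar x^{l-1}/l!$ and $|\omega''|\le(l+a)^2a^{l-2}/l!$. If the first term is the larger, use $\bar A_1(l)\ge e^{-a}\bar x^l/l!$. Otherwise use $g_l\le2|A_1(l)|$. In both cases $g_l\le4e^a(l+a)^2a^{l-2}V/l!$, which is the third bound with a constant $b$.

\smallskip\noindent\textbf{Step 3: Truncation.}
Put $\ell=(1+\eta)L$ and $t=L/(b\log L)=L^{1-o(1)}$. In the first sum in \eqref{eq:three}, the terms with $l\le\ell$ contribute at most $e^{o(L)}j^\ell(G_1+D^{-2}V)$. The others contribute at most
\[
V\sum_{l>\ell}\frac{(2jb)^l}{l!}\le Vt^{-\ell}e^{2jbt}=VD^{-1-\eta+o(1)}e^{j\,o(L)}.
\]
Finally $\max_j(\ell\log j-j\eta L/2)=O(L)$, so $j^\ell D^{-2}\le e^{j\eta L/2}D^{-2+o(1)}$ uniformly in $j$. These bounds together prove the lemma.
\end{proof}

\subsection{A lower bound for one entry}

\begin{Lemma}\label{lem:lower}
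Fix $a>0$, $j\ge1$ and $\eta\in(0,1)$. There are $\pi$ and $f$ with $\int f\,d\pi=0$ such that
\[
G_1=D^{-1+\eta+o(1)},\qquad G_j\ge e^{-o(L)}j^{(1-\eta)L}G_1 .
\]
\end{Lemma}
\begin{proof}
Let $\ell=\lfloor(1-\eta)L\rfloor$, $h=a/\log L$ and $J\sim\mathrm{Binomial}(\ell,1/2)$. Let $\pi$ be the law of $X=a-hJ/\ell$, and let $f(X)=(-1)^J$. Then $\nu=f\pi$ is a multiple of an $\ell$th finite difference. Its moments $\mathfrak m_l=\int(x-a)^l\,d\nu$ vanish for $l<\ell$ and satisfy
\[
|\mathfrak m_l|\le h^l,\qquad|\mathfrak m_\ell|=\ell!\,\big(h/(2\ell)\big)^\ell\ge\big(h/(2e)\big)^\ell .
\]
Let $\Lambda_x=dW_x^{\otimes j}/dW_a^{\otimes j}$, and let $v$ be the variance of $W_a$. In both families $\ee_a\Lambda_x\Lambda_{x'}=\exp(j(x-a)(x'-a)/v)$. With $A=\int\Lambda_x\,d\nu$ and $\bar A=\int\Lambda_x\,d\pi$ we therefore have
\[
G_j=\ee_a[A^2/\bar A],\qquad S_j:=\ee_aA^2=\sum_{l\ge\ell}\frac{j^l\,\mathfrak m_l^2}{v^l\,l!}.
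\]
It follows that $S_j\ge j^\ell S_1$ and $S_1=D^{-1+\eta+o(1)}$.

Let $\Omega$ be the event that all $j$ measurements have absolute value at most $3L$. On $\Omega$ we have $|\log\Lambda_x|=O(hL)=o(L)$ for $x\in[a-h,a]$, so $\bar A=e^{o(L)}$. Moreover $\pp_a(\Omega^c)\le D^{-3+o(1)}$, $|A|\le\bar A$ and $\ee_a\bar A^4=O(1)$. By Cauchy--Schwarz, $\Omega^c$ contributes at most $D^{-3/2+o(1)}$ to each of $G_j$ and $S_j$. This is negligible compared with $e^{-O(L)}S_1$. Hence $G_j=e^{o(L)}S_j$ for every fixed $j$, and the lemma follows.
\end{proof}

\end{document}
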